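\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eff}{\operatorname{eff}}

\begin{document}

\title{Sharp efficiency bounds for estimating the slope of a polynomial regression on a fixed support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study designs for the slope at a point $z$ of a polynomial regression of degree $n\ge 2$ with no intercept on $[0,a]$. The design points have to be taken from a set of $m\ge n$ points fixed in advance, while the weights may depend on $z$. Let $\ell=\log (m/(m-n+1))$. We prove that the best efficiency which can be guaranteed for all $z$ in a given subinterval is $(\frac{2}{\pi}\ell+O(1))^{-2}$, uniformly in $m$ and $n$. Moreover, for every such set an efficiency of at least $\eta$ is possible only for a proportion $O(1/(\sqrt{\eta}\,\ell))$ of the points $z\in[0,a]$. The Chebyshev points of Dette, Melas and Shpilev attain the first bound. They also show that, for $\eta$ below an absolute constant, the second bound has the correct order whenever it is nontrivial.
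\end{abstract}

AMS subject classification: 62K05, 41A17

Keywords and phrases: polynomial regression, slope estimation, $c$-optimal designs, maximin efficiency, Chebyshev points

\section{Introduction}
\label{sec1}

Suppose that observations follow a polynomial regression of degree $n\ge2$ through the origin,
\begin{equation}\label{model}
Y_i=f^\top(x_i)\theta+\varepsilon_i,\qquad f(x)=(x,x^2,\ldots,x^n)^\top,\qquad i=1,\ldots,N .
\end{equation}
The errors are independent and centered with a common variance, and the points $x_i$ can be chosen in an interval $[0,a]$. The quantity of interest is the slope $\theta^\top f'(z)$ at a point $z$. Designs for the slope in models with an intercept were studied by \cite{murty1972} and \cite{dmp2010}, and model \eqref{model} on $[-1,1]$ was treated by \cite{dms2021}.

For the interval $[0,a]$, \cite{dms2020} found one explicit set of $n$ points which supports the optimal design for all $z$ in a union of $n$ intervals. Only the weights depend on $z$, which is convenient if the experimental conditions have to be prepared before $z$ is known. However, these intervals cover only a proportion of about $1/n$ of the design space, and no other finite set does better (see Lemma \ref{exact}). In this note we determine how far the result can be extended if one accepts efficient instead of optimal designs, and allows an arbitrary set $X$ of $m\ge n$ points. The answer depends on the quantity
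\begin{equation}\label{ell}
\ell=\log\frac{m}{m-n+1}.
\end{equation}
In every fixed subinterval of $[0,a]$ there is a point $z$ at which the restriction to $X$ increases the standard deviation by a factor of at least $\frac2\pi\ell-O(1)$. For $m$ points of the type used by \cite{dms2020} the factor never exceeds $\frac2\pi\ell+4$. Furthermore, for any $X$ the efficiency is at least $\eta$ only on a set of measure $O(a/(\sqrt\eta\,\ell))$. In particular, with $n+o(n)$ points the efficiency tends to zero in measure as $n\to\infty$.

The closest earlier results concern polynomial interpolation. \cite{erdos1961} proved the lower bound $\frac2\pi\log n-O(1)$ for Lebesgue constants, and \cite{tao2026} showed that it holds on every subinterval. Lower bounds for the Lebesgue function outside a set of small measure are due to \cite{ev1981} and \cite{vertesi1982}, and logarithmic lower bounds for weighted norms of derivatives of projections to \cite{szabados1987}. In these problems the values at the nodes can be prescribed freely, or the operator is a fixed linear projection. Neither is the case in our problem if $m>n$. For more nodes than parameters, \cite{ou2018} determined the logarithmic order of the smallest possible sampling constant, which is the largest ratio of the maximum of a polynomial to its maximum on the nodes. The opposite regime, where the degree exceeds the number of nodes, is considered by \cite{yang2026}.

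A small sampling constant guarantees a high efficiency for the slope, but a large one does not by itself give an upper bound for this efficiency. To our knowledge, neither the sharp local bound nor the bound in measure was known for derivatives and arbitrary $m\ge n$.

Section \ref{sec2} describes the design problem on a finite set. The main results are stated and proved in Section \ref{sec3}, which ends with an example.

\section{$c$-optimal designs on a finite set}
\label{sec2}

An approximate design $\xi$ is a probability measure with finite support, and its information matrix is $M(\xi)=\int f(x)f^\top(x)\,\xi(dx)$. The asymptotic variance of the estimated slope at $z$ is proportional to
$$
\Phi_z(\xi)=f'(z)^\top M^-(\xi)f'(z),
$$
where we put $\Phi_z(\xi)=\infty$ if $f'(z)$ is not in the range of $M(\xi)$. This is the $c$-optimality criterion with $c=f'(z)$.

Let $\cP_n$ be the space of real polynomials $p$ of degree at most $n$ with $p(0)=0$. For a compact set $X\subset[0,a]$ with at least $n$ positive points define
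$$
h_X(z)=\max\{|p'(z)|:\ p\in\cP_n,\ |p|\le1\text{ on }X\},\qquad h(z)=h_{[0,a]}(z).
$$
We use the theorem of \cite{elfving1952} in the following form [see \cite{pukelsheim2006}, Chapter 2].

\begin{theorem}\label{elfving}
The minimum of $\Phi_z(\xi)$ over all designs supported in $X$ is $h_X(z)^2$. If $X=\{x_1,\ldots,x_m\}$, then
\begin{equation}\label{dual}
h_X(z)=\min\Big\{\sum_{i=1}^m|\beta_i|:\ p'(z)=\sum_{i=1}^m\beta_ip(x_i)\ \text{ for all }p\in\cP_n\Big\},
\end{equation}
and for a minimizing vector $\beta$ the weights $|\beta_i|/h_X(z)$ are optimal on $X$.
\end{theorem}

Hence the largest efficiency of a design supported in $X$ is
$$
\eff_X(z)=h(z)^2/h_X(z)^2 .
$$
Observations at $0$ carry no information, so we only consider finite sets $X\subset(0,a]$. Bernstein's inequality gives
\begin{equation}\label{bernstein}
h(z)\le \frac{n}{\sqrt{z(a-z)}},\qquad 0<z<a .
\end{equation}

For distinct positive nodes $x_1,\ldots,x_n$ the Lagrange basis of $\cP_n$ is
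\begin{equation}\label{lagrange}
\bar L_i(x)=\frac{\alpha_iQ(x)}{x-x_i},\qquad Q(x)=x\prod_{j=1}^n(x-x_j),\qquad \alpha_i=\frac1{Q'(x_i)} .
\end{equation}
Let $T_m$ be the Chebyshev polynomial of the first kind, let $\chi=\cos\frac{\pi}{2m}$, and put $S_m(x)=T_m((1+\chi)x/a-\chi)$. Then $S_m\in\cP_m$, and $S_m$ takes the value $(-1)^{m-i}$ at the point
\begin{equation}\label{points}
s_{i}=a\,\frac{\cos\frac{(m-i)\pi}{m}+\chi}{1+\chi},\qquad i=1,\ldots,m .
\end{equation}
We write $\cS_m=\{s_1,\ldots,s_m\}$. The following result is due to \cite{dms2020}.

\begin{theorem}\label{dms}
For the nodes $s_1<\cdots<s_n$ of $\cS_n$ let $\omega_{i,j}$ be the $j$th smallest root of $\bar L_i'$. The optimal design for the slope at $z$ has support $\cS_n$ if and only if $z$ belongs to
$$
A_n=\R\setminus\bigcup_{j=1}^{n-1}[\omega_{n,j},\omega_{1,j}] .
$$
\end{theorem}

If exact optimality is required, nothing is gained by using other points. We denote the Lebesgue measure of a set $A$ by $|A|$.

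\begin{lemma}\label{exact}
For any finite set $X$ there are only finitely many $z\notin A_n$ with $\eff_X(z)=1$. Moreover,
$$
|A_n\cap[0,a]|=\frac an+\frac{n-1}{n}\min\cS_n=\frac an+O\Big(\frac a{n^2}\Big).
$$
\end{lemma}

\begin{proof}
Let $\eff_X(z)=1$, let $\beta$ be optimal in \eqref{dual}, and let $p$ attain the maximum defining $h(z)$. Then $|p(x_i)|=1$ whenever $\beta_i\ne0$. If fewer than $n$ of the $\beta_i$ are nonzero, then $z$ is a critical point of $x\prod_{\beta_i\neq0}(x-x_i)\in\cP_n$. This leaves finitely many values of $z$.

Otherwise $|p|=1$ at $a$ and at $n-1$ interior points, and these interior points are all the critical points of $p$. Since $p$ is monotone to the left of the first one, it has $n+1$ alternation points on an interval $[x_0,a]$ with $x_0<0$. So $p$ is, up to its sign, the Chebyshev polynomial of this interval, and $0$ is its smallest root. Hence $p=\pm S_n$, the support is $\cS_n$, and $z\in A_n$.

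The critical points of a polynomial have the same mean as its roots. Therefore $\sum_j(\omega_{1,j}-\omega_{n,j})=\frac{n-1}{n}(a-s_1)$, which gives the second assertion.
\end{proof}

\section{Efficiency bounds for estimating the slope}
\label{sec3}

Throughout this section $m\ge n\ge2$, and $\ell$ is defined by \eqref{ell}. The first result concerns the worst case.

\begin{theorem}\label{main1}
Let $J\subset[0,a]$ be an interval of positive length.
\begin{itemize}
\item[(a)] There is a constant $C_J$, depending only on $J/a$, such that every set $X\subset(0,a]$ of $m$ points satisfies
$$
\sup_{z\in J}\ \eff_X(z)^{-1/2}\ \ge\ \frac2\pi\,\ell-C_J .
$$
\item[(b)] For all $z\in\R$ we have $\eff_{\cS_m}(z)^{-1/2}\le\frac2\pi\,\ell+4$.
\end{itemize}
\end{theorem}

The second result shows that a loss of this order occurs at most points $z$.

\begin{theorem}\label{main2}
There are absolute constants $C,c,\eta_0>0$ with the following properties.
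\begin{itemize}
\item[(a)] For every set $X\subset(0,a]$ of $m$ points and every $\eta\in(0,1]$,
$$
|\{z\in[0,a]:\ \eff_X(z)\ge\eta\}|\ \le\ \frac{Ca}{\sqrt\eta\,\ell}.
$$
\item[(b)] For every $\eta\in(0,\eta_0]$,
$$
|\{z\in[0,a]:\ \eff_{\cS_m}(z)\ge\eta\}|\ \ge\ ca\min\Big\{1,\frac{1}{\sqrt\eta\,\ell}\Big\}.
$$
\end{itemize}
\end{theorem}

Because the error term in Theorem \ref{main1} is bounded, it also gives the number of additional points needed for a prescribed efficiency.

\begin{corollary}\label{cor}
Let $J$ be as in Theorem \ref{main1} and $0<\eta\le1/25$. Let $m(\eta)$ be the smallest $m\ge n$ for which some set of $m$ points has efficiency at least $\eta$ at all $z\in J$. Then, with positive constants $c_J$ and $C$,
$$
c_J\,n\,e^{-\pi/(2\sqrt\eta)}-1\ \le\ m(\eta)-n\ \le\ C\,n\,e^{-\pi/(2\sqrt\eta)} .
$$
\end{corollary}

Efficiencies do not change under rescaling, so we take $a=1$ in all proofs. We put $k=m-n+1$ and note that
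\begin{equation}\label{ellk}
n/k\le e^\ell\le\min\{n,\,1+n/k\}.
\end{equation}
Thus part (a) of either theorem needs a proof only if $n/k$ exceeds a large constant. The letters $C,c$ denote positive constants which may change from line to line. They may depend on $J$ in Lemma \ref{count} and in the proof of Theorem \ref{main1}(a), and are absolute otherwise.

For odd $r$ the function $\kappa_r(y)=\sin(r\arcsin y)/(ry)$ is a polynomial of degree $r-1$ with
\begin{equation}\label{kappa}
\kappa_r(0)=1,\qquad|\kappa_r(y)|\le\min\{1,1/(r|y|)\}\quad(|y|\le1).
\end{equation}
For $z\in[1/n,1]$ let $q_z(x)=(x/z)\,\kappa_r(x-z)^5$, where $r$ is the largest odd integer not exceeding $(n+3)/5$. Since $x/z\le1+n|x-z|$, we have
\begin{equation}\label{peak}
q_z\in\cP_{n-1},\qquad q_z(z)=1,\qquad|q_z(x)|\le\frac{C}{(1+n|x-z|)^4}\quad(0\le x\le1).
\end{equation}

The proof of Theorem \ref{main1} uses three lemmas. The first one rests on the classical device of damping an interpolation formula by a second kernel [see \cite{bernstein1931}].

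\begin{lemma}\label{cheb}
Let $p\in\cP_n$ satisfy $|p|\le1$ on $\cS_m$, and let $g(\varphi)=p\big(\frac{\cos\varphi+\chi}{1+\chi}\big)$. Then for all real $\varphi$
$$
|g(\varphi)|\le\frac2\pi\ell+4,\qquad|g'(\varphi)|\le Cm\,(1+\ell\,|\cos m\varphi|).
$$
\end{lemma}

\begin{proof}
At a point $x<0$ the Lagrange basis of $\cP_m$ for the nodes $\cS_m$ alternates in sign, so $|p(x)|\le\sum_i|\bar L_i(x)|=|S_m(x)|$. This gives $|g(\pi)|\le|T_m(-1)|=1$. Hence $|g|\le1$ at all points $\varphi_i=i\pi/m$.

Let $r$ be the odd number in $\{k-1,k\}$, and put
$$
D(t)=\frac{\sin(rt/2)}{r\sin(t/2)},\qquad H(t)=\frac{D(t)}{2m}\cot\frac t2,\qquad G(t)=H(t)\sin mt .
$$
The trigonometric polynomial $t\mapsto g(t)D(\varphi-t)$ has degree less than $m$ if $m>n$, and it equals the even function $g$ if $m=n$. In both cases it is reproduced by trigonometric interpolation at the $2m$ nodes $\varphi_i$. Evaluation at $t=\varphi$ gives
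\begin{equation}\label{interp}
g(\varphi)=\sum_{i=0}^{2m-1}g(\varphi_i)\,G(\varphi-\varphi_i).
\end{equation}
The function $G$ is a trigonometric polynomial of degree at most $2m$ with $|G|\le1$, so $|G'|\le2m$. For $0<|t|\le\pi$ we have
$$
|H(t)|\le\frac1{m|t|}\min\Big\{1,\frac\pi{r|t|}\Big\},\qquad|H'(t)|\le\frac C{mt^2}.
$$
At most two nodes have distance less than $\pi/m$ from $\varphi$ modulo $2\pi$. Summing over the other nodes and using $r\ge k/2$, we get
$$
\sum|H(\varphi-\varphi_i)|\le\frac2\pi\sum_{j\ge1}\frac1j\min\Big\{1,\frac m{rj}\Big\}\le\frac2\pi\Big(\log\frac mr+2\Big)\le\frac2\pi\ell+2
$$
and $\sum|H'(\varphi-\varphi_i)|\le Cm$. Both assertions now follow from \eqref{interp} and its derivative, because $|\cos m(\varphi-\varphi_i)|=|\cos m\varphi|$.
\end{proof}

The lower bound starts from the identity
$$
|\bar L_i'(x_j)\,\bar L_j'(x_i)|=(x_i-x_j)^{-2}\qquad(i\ne j),
$$
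which is immediate from \eqref{lagrange}. For $m=n$ it says that if the estimate of the slope at $x_j$ makes little use of $x_i$, then the estimate at $x_i$ makes heavy use of $x_j$. For $m>n$ the representation in \eqref{dual} is not unique and the identity fails. The next lemma will give an approximate version of it for most pairs of nearby points. Its proof combines the change of density of \cite{lewis1978} with the relation between the length of a spherical curve and the number of roots of a random polynomial [see \cite{ek1995}].

\begin{lemma}\label{minor}
Let $0<x_1<\cdots<x_m$ and $1\le d<m$, and let
$$
W=\Big\{\mu\in\R^m:\ \sum_{i=1}^m\mu_ip(x_i)=0\ \text{ for all }p\in\cP_{m-d}\Big\}.
$$
There are nonnegative numbers $w_1,\ldots,w_m$ and $\gamma_1,\ldots,\gamma_{m-1}$ with $\sum w_i=d$ and $\sum\gamma_i\le\pi(d-1)$ such that for all $\mu,\tilde\mu\in W$ and $i<j$
$$
|\mu_i\tilde\mu_j-\mu_j\tilde\mu_i|\le w_iw_j\,(\gamma_i+\cdots+\gamma_{j-1})\,\|\mu\|_1\|\tilde\mu\|_1 .
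$$
\end{lemma}

\begin{proof}
Let $a_i=1/(x_i\prod_{j\ne i}(x_i-x_j))$. If $\deg q<d$ and $p\in\cP_{m-d}$, then $\sum_ia_iq(x_i)p(x_i)$ is a divided difference of order $m-1$ of a polynomial of degree at most $m-2$, and so it vanishes. Since $\dim W=d$, the space $W$ consists of the vectors $(a_iq(x_i))_i$ with $\deg q<d$.

For polynomials $q_1,\ldots,q_d$ of degree less than $d$ put
$$
v_i=|a_i|\,(q_1(x_i),\ldots,q_d(x_i))^\top .
$$
Choose them such that the absolute value of the determinant of their coefficients is maximal on the compact set $\sum_i\|v_i\|_2\le d$. They form a basis, so all $v_i\ne0$, and $\sum_i\|v_i\|_2=d$. For every $d\times d$ matrix $U$ the function
$$
t\mapsto\log\det(I_d+tU)-d\log\sum_i\|(I_d+tU)v_i\|_2
$$
has a local maximum at $t=0$. With $w_i=\|v_i\|_2$ and $u_i=v_i/w_i$, differentiation gives $\sum_iw_iu_iu_i^\top=I_d$.

Every $\mu\in W$ has the form $\mu_i=\operatorname{sign}(a_i)\,w_i\,y^\top u_i$ with $y\in\R^d$. Here
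$$
\|y\|_2^2=\sum_iw_i(y^\top u_i)^2\le\|y\|_2\|\mu\|_1,
$$
so that $\|y\|_2\le\|\mu\|_1$.

Let $\gamma_i\in[0,\pi]$ be the angle between $u_i$ and $u_{i+1}$. If $y$ is uniformly distributed on the unit sphere, then $y^\top u_i$ and $y^\top u_{i+1}$ have opposite signs with probability $\gamma_i/\pi$. The polynomial $\sum_jy_jq_j$ has at most $d-1$ sign changes, and taking expectations yields $\sum\gamma_i\le\pi(d-1)$. Finally, for all $y,\tilde y\in\R^d$
$$
|(y^\top u_i)(\tilde y^\top u_j)-(y^\top u_j)(\tilde y^\top u_i)|\le\|y\|_2\|\tilde y\|_2\sin\angle(u_i,u_j),
$$
and $\angle(u_i,u_j)\le\gamma_i+\cdots+\gamma_{j-1}$.
\end{proof}

We parametrize $[0,1]$ by $\zeta(\varphi)=(1-\cos\varphi)/2$, $0\le\varphi\le\pi$, so that $\zeta'=\sqrt{\zeta(1-\zeta)}$. After shrinking $J$ we may assume that $J=\zeta(\Theta)$ for a compact interval $\Theta\subset(0,\pi)$. For $\varphi\in\Theta$, $\tilde\varphi\in[0,\pi]$ and $t=|\varphi-\tilde\varphi|$ we then have
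\begin{equation}\label{zeta}
ct\le|\zeta(\varphi)-\zeta(\tilde\varphi)|\le\zeta'(\varphi)\,t\,(1+Ct),
\end{equation}
with constants depending on $J$. The third lemma is a density estimate in the spirit of \cite{landau1967}.

\begin{lemma}\label{count}
Suppose that $\zeta'(\varphi)h_X(\zeta(\varphi))\le n\log n$ for all $\varphi\in\Theta$, and that $n$ is sufficiently large, depending on $J$. Then the number $N_J$ of points in $X\cap J$ is at least $n|\Theta|/\pi-Cn^{2/3}$.
\end{lemma}

\begin{proof}
Let $r$ be the largest odd integer not exceeding $n^{2/3}$, and let $n'=n-9r$. The ordinary Lagrange polynomials for the nodes $y_\nu=\zeta((2\nu-1)\pi/(2n'))$, $\nu=1,\ldots,n'$, are
$$
L_\nu(x)=\frac1{n'}\Big(1+2\sum_{j=1}^{n'-1}T_j(1-2y_\nu)T_j(1-2x)\Big),
$$
so $|L_\nu|\le2$ on $[0,1]$. Let $V$ be the set of all $\nu$ for which the angle of $y_\nu$ lies in $\Theta$ and has distance at least $n^{-1/3}$ from both end points. It has at least $n|\Theta|/\pi-Cn^{2/3}$ elements.

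If $N_J<\#V$, there are coefficients with $\max|b_\nu|=1$ such that
$$
p(x)=\sum_{\nu\in V}b_\nu\,\frac{x}{y_\nu}\,L_\nu(x)\,\kappa_r(x-y_\nu)^9\in\cP_n
$$
vanishes on $X\cap J$. By \eqref{kappa} and \eqref{zeta} we have $|p|\le Cn^{-2}$ at all points of $[0,1]$ outside the interior of $J$, and hence on $X$. By assumption, the derivative of $p\circ\zeta$ is then at most $Cn^{-1}\log n$ in absolute value on $\Theta$. Consequently $|p|\le Cn^{-1}\log n$ on $J$. For large $n$ this contradicts $p(y_\nu)=b_\nu$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main1}]
Part (b) follows from the first inequality of Lemma \ref{cheb} and the definition of $h_X$.

For (a) let $K=\sup_{z\in J}\eff_X(z)^{-1/2}$. By \eqref{ellk} we may assume that $n/k$ is large and that $K\le\log n$. Write $X=\{x_1<\cdots<x_m\}$, $x_i=\zeta(\varphi_i)$, $t_{ij}=|\varphi_i-\varphi_j|$ and $I=\{j:x_j\in J\}$. By \eqref{bernstein} we have $\zeta'(\varphi)h_X(\zeta(\varphi))\le Kn$ on $\Theta$. Thus Lemma \ref{count} applies, and in particular $cn\le N_J\le m\le2n$. By \eqref{dual} there are, for each $j\in I$, numbers $\beta_{ji}$ with
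\begin{equation}\label{rows}
\zeta'(\varphi_j)\,p'(x_j)=\sum_{i=1}^m\beta_{ji}\,p(x_i)\quad(p\in\cP_n),\qquad\sum_{i=1}^m|\beta_{ji}|\le Kn .
\end{equation}
Define
$$
F(\sigma)=\sum_{j\in I}\sum_{i=1}^m\frac{|\beta_{ji}|}{1+\sigma t_{ij}},\qquad\lambda=\frac{2N_J^2}{|\Theta|}.
$$
We will show that
\begin{equation}\label{claim}
F(\sigma)-\lambda\log(n/\sigma)\ge-C\lambda\qquad\text{for all }\sigma\in[k,n/2].
\end{equation}
Since $F(k)\le KnN_J$, inequality \eqref{claim}, Lemma \ref{count} and \eqref{ellk} then give
$$
K\ge\frac{2N_J}{n|\Theta|}\Big(\log\frac nk-C\Big)\ge\Big(\frac2\pi-Cn^{-1/3}\Big)\Big(\log\frac nk-C\Big)\ge\frac2\pi\ell-C .
$$

\emph{Step 1: choice of the scale.} It suffices to prove \eqref{claim} at a point $\sigma$ where its left-hand side is minimal. If $\sigma=n/2$, it follows from $F\ge0$. Otherwise the derivative at $\sigma$ is nonnegative, that is,
\begin{equation}\label{scale}
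\sum_{j\in I}\sum_{i=1}^m|\beta_{ji}|\,\frac{t_{ij}}{(1+\sigma t_{ij})^2}\le\frac\lambda\sigma .
\end{equation}

\emph{Step 2: pairs of points.} Let $r$ be the largest odd integer with $2r-1\le\sigma$, so that $r\ge\sigma/6$. For $j\in I$ the polynomial
$$
\psi_j(x)=\frac{x-x_j}{\zeta'(\varphi_j)}\,\kappa_r(x-x_j)^2
$$
has degree at most $\lfloor\sigma\rfloor$. By \eqref{kappa} and \eqref{zeta},
\begin{equation}\label{psi}
|\psi_j(x_i)|\le\frac{Ct_{ij}}{(1+\sigma t_{ij})^2},\qquad|\psi_j(x_i)|\le t_{ij}(1+Ct_{ij}).
\end{equation}
We use Lemma \ref{minor} with $d=m-n+\lfloor\sigma\rfloor\le2\sigma$. Applying \eqref{rows} to $p\psi_j$ with $p\in\cP_{m-d}$ shows that the vector $\mu^{(j)}$ with entries
$$
\mu_i^{(j)}=\delta_{ij}-\beta_{ji}\psi_j(x_i)
$$
belongs to $W$, where $\delta_{ij}$ is the Kronecker symbol. Note that $\mu^{(j)}_j=1$. By \eqref{scale} and the first inequality in \eqref{psi}, the norms $R_j=\|\mu^{(j)}\|_1$ satisfy
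\begin{equation}\label{norms}
\sum_{j\in I}R_j\le N_J+C\lambda/\sigma\le CN_J^2/\sigma .
\end{equation}
For $i<j$ in $I$, Lemma \ref{minor} applied to $\mu^{(i)}$ and $\mu^{(j)}$ gives
$$
|1-\beta_{ij}\beta_{ji}\psi_i(x_j)\psi_j(x_i)|\le\epsilon_{ij}:=w_iw_jR_iR_j\,(\gamma_i+\cdots+\gamma_{j-1}).
$$
Put $b_{ij}=\max\{1-\epsilon_{ij},0\}^{1/4}$, so that $1\ge b_{ij}\ge1-\epsilon_{ij}^{1/5}$. The inequality between the arithmetic and geometric means and the second inequality in \eqref{psi} yield
\begin{equation}\label{pair}
\frac{|\beta_{ij}|+|\beta_{ji}|}{1+\sigma t_{ij}}\ge\frac{2b_{ij}^2}{t_{ij}(1+Ct_{ij})(1+\sigma t_{ij})}\ge\frac{2b_{ij}^2}{t_{ij}}-C\sigma .
\end{equation}

\emph{Step 3: summation.} Fix an integer $\nu$ with $1\le\nu\le N_J/(2\sigma)$, and let $\sum'$ denote summation over the $N_J-\nu$ pairs $i,j\in I$ with $j-i=\nu$. We have
$$
{\sum}'t_{ij}\le\nu|\Theta|,\qquad{\sum}'(\gamma_i+\cdots+\gamma_{j-1})\le\pi d\nu .
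$$
H\"older's inequality with five factors and \eqref{norms} give
$$
{\sum}'\epsilon_{ij}^{1/5}\le\Big(d^2\,(CN_J^2/\sigma)^2\,\pi d\nu\Big)^{1/5}\le CN_J\Big(\frac{\sigma\nu}{N_J}\Big)^{1/5}.
$$
Hence $\sum'b_{ij}\ge N_J\big(1-C(\sigma\nu/N_J)^{1/5}\big)$. By the Cauchy--Schwarz inequality and $y^2\ge2y-1$,
$$
{\sum}'\,\frac{2b_{ij}^2}{t_{ij}}\ge\frac{2\big(\sum'b_{ij}\big)^2}{\nu|\Theta|}\ge\frac\lambda\nu\Big(1-C\Big(\frac{\sigma\nu}{N_J}\Big)^{1/5}\Big).
$$
We now add \eqref{pair} over all these pairs and all $\nu$, and obtain
$$
F(\sigma)\ge\sum_{1\le\nu\le N_J/(2\sigma)}\Big\{\frac\lambda\nu-\frac{C\lambda}\nu\Big(\frac{\sigma\nu}{N_J}\Big)^{1/5}-C\sigma N_J\Big\}\ge\lambda\log\frac{N_J}{2\sigma}-C\lambda .
$$
This is also true if the sum is empty. As $N_J\ge cn$, inequality \eqref{claim} follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
For $m=m(\eta)$, Theorem \ref{main1}(a) gives $k\ge c_J\,m\,e^{-\pi/(2\sqrt\eta)}$, which implies the lower bound. For the upper bound let $\delta=\exp(2\pi-\pi/(2\sqrt\eta))\le1/2$ and choose $k=\lceil2\delta n\rceil$. Then $m-n\le2\delta n$ and $m/k\le1/\delta$. Thus $\frac2\pi\ell+4\le\eta^{-1/2}$, and Theorem \ref{main1}(b) applies.
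\end{proof}

For Theorem \ref{main2} we need to know that the derivative of a polynomial with real roots is seldom small compared with the polynomial itself.

\begin{lemma}\label{small}
Let $Q$ be a nonconstant polynomial with simple real roots, and let $d(z)$ be the distance from $z$ to the nearest root. For $Q(z)\neq0$ put
$$
v(z)=\Big|\frac{Q'(z)}{Q(z)}\Big|\,d(z)\,(1+nd(z)).
$$
Then $|\{z\in\Delta:v(z)\le\epsilon\}|\le6\epsilon/n$ for every $\epsilon>0$ and every interval $\Delta$ of length $1/n$.
\end{lemma}

\begin{proof}
We may assume $\epsilon<1/4$. Let $u=(Q'/Q)\,d\,(1+nd)$. We have $(Q'/Q)'\le-d^{-2}$, and the logarithmic derivative of $d(1+nd)$ is at most $2/d$ in absolute value. Wherever $|u|\le1/4$, both one-sided derivatives of $u$ are therefore at most
$$
-\frac{1+nd}{d}+\frac{2|u|}{d}\le-\frac1{2d}-n .
$$
Let $\Gamma$ be a component of $\{Q\ne0\}$, so that $2d\le|\Gamma|$ on $\Gamma$. Since $u$ crosses the levels in $[-\epsilon,\epsilon]$ only downwards, the set $\{z\in\Gamma:|u(z)|\le\epsilon\}$ is an interval of length at most $2\epsilon\min\{|\Gamma|,1/n\}$. The components contained in $\Delta$ have total length at most $1/n$, and at most two further components meet $\Delta$.
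\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main2}]
We begin with (b). If $m<12$ or $m>2n$, then $\ell\le\log12$, and $\eff_{\cS_m}\ge1/36$ everywhere by Theorem \ref{main1}(b). Now let $12\le m\le2n$, and consider the points $z=(\cos\varphi+\chi)/(1+\chi)$ with $\varphi\in[\pi/4,\pi/3]$. Here $z\ge1/2$ and $|dz/d\varphi|\ge1/3$. The polynomial $(x-z)q_z(x)$ and \eqref{peak} show that $h(z)\ge cn$. So Lemma \ref{cheb} gives an absolute constant $C_1$ with
$$
\eff_{\cS_m}(z)^{-1/2}\le C_1(1+\ell\,|\cos m\varphi|).
$$
Let $\eta\le\eta_0=\min\{1/36,(2C_1)^{-2}\}$. The right-hand side is at most $\eta^{-1/2}$ whenever $|\cos m\varphi|\le1/(2C_1\sqrt\eta\,\ell)$. Since $[\pi/4,\pi/3]$ contains $\lfloor m/12\rfloor$ full periods of $|\cos m\varphi|$, assertion (b) follows.

For (a) put
$$
B=(n/k)^{1/12},\qquad\rho_1=B^4/n,\qquad\rho_2=B^5/n .
$$
We may assume that $B$ exceeds a large absolute constant.

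\emph{Step 1: regular points.} Number the points of $X$ in such a way that $x_1,\ldots,x_n$ maximize $|\det(f(x_1),\ldots,f(x_n))|$ among all choices of $n$ points from $X$. Let $Q$, $\alpha_i$ and $\bar L_i$ be given by \eqref{lagrange} for these nodes, and let $d$ and $v$ be as in Lemma \ref{small}. By Cramer's rule,
\begin{equation}\label{fekete}
|\bar L_i|\le1\ \text{ on }X,\qquad i=1,\ldots,n .
\end{equation}
Write $t_i=|z-x_i|$. We call a point $z\in[1/n,1]$ with $Q(z)\ne0$ \emph{regular} if
\begin{itemize}
\item[(R1)] $v(z)\ge1/B$;
\item[(R2)] $t_i\ge B^{11}/n$ for all $i>n$;
\item[(R3)] at most $B^6$ indices $i\le n$ satisfy $t_i\le\rho_2$;
\item[(R4)] $\sum_{i\le n,\ t_i\ge\rho_1}(nt_i)^{-2}\le B^{-3}$.
\end{itemize}
Condition (R1) fails on a subset of $[0,1]$ of measure at most $6/B$ by Lemma \ref{small}, and (R2) fails on a set of measure at most $2kB^{11}/n=2/B$. The count in (R3) and the sum in (R4) have integrals at most $2B^5$ and $2B^{-4}$, respectively. By Markov's inequality each of these two conditions fails on a set of measure at most $2/B$. Hence the points of $[0,1]$ which are not regular have measure at most $13/B$.

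Let $J'\subset[0,1]$ be an interval with $|J'|\ge1/B$, let $K\ge1$, and let $E$ be the set of regular points $z\in J'$ with $h_X(z)\le Kn$. In Steps 2 and 3 we prove
\begin{equation}\label{core}
|E|\le\frac{CK|J'|}{\log B}.
\end{equation}
For this we may assume that $K\le\log B$ and $|E|>0$.

\emph{Step 2: two estimates at a point $z\in E$.} The polynomial $(x-z)q_z(x)\in\cP_n$ has slope $1$ at $z$, so \eqref{peak} gives $1\le CK(1+n\min_it_i)^{-3}$. Thus $1+n\min_it_i\le B$, and by (R2) the minimum is attained for some $i\le n$. It follows that $1+nd(z)\le B$, and (R1) yields $|Q(z)/Q'(z)|\le B^3/n\le\rho_1/2$. Now
$$
\bar L_i'(z)=\frac{\alpha_iQ'(z)}{z-x_i}\Big(1-\frac{Q(z)}{Q'(z)(z-x_i)}\Big),
$$
and therefore
\begin{equation}\label{twosided}
\frac{|\alpha_iQ'(z)|}{2t_i}\le|\bar L_i'(z)|\le\frac{3|\alpha_iQ'(z)|}{2t_i}\qquad(i\le n,\ t_i\ge\rho_1).
\end{equation}

Multiply the identity $1=\sum_{i\le n}q_z(x_i)\bar L_i(z)$ by $v(z)$. Using \eqref{peak} and $d(z)\le t_i$, we get
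$$
v(z)\le C\sum_{i\le n}\frac{|\alpha_iQ'(z)|}{(1+nt_i)^3}.
$$
By \eqref{fekete} we have $|\bar L_i'(z)|\le Kn$. So \eqref{twosided} and (R4) show that the terms with $t_i\ge\rho_1$ contribute at most $CKB^{-3}$, which is less than $v(z)/2$ by (R1). This gives the first estimate,
\begin{equation}\label{near}
v(z)\le C\sum_{i\le n,\ t_i<\rho_1}\frac{|\alpha_iQ'(z)|}{(1+nt_i)^3}.
\end{equation}

Next let $\beta$ be optimal in \eqref{dual}, and put $\tau=\sum_{j>n}\beta_jQ(x_j)/(x_j-z)$. For $i\le n$ we have $\bar L_i'(z)=\beta_i+\sum_{j>n}\beta_j\bar L_i(x_j)$, and hence
$$
\bar L_i'(z)-\alpha_i\tau=\beta_i+\sum_{j>n}\beta_j\,\bar L_i(x_j)\,\frac{x_i-z}{x_j-z}.
$$
By \eqref{fekete}, (R2) and (R3),
$$
\sum_{i\le n,\ t_i\le\rho_2}|\bar L_i'(z)-\alpha_i\tau|\le Kn+B^6\cdot Kn\cdot B^{5}/B^{11}=2Kn .
$$
Put $\varrho(z)=|Q'(z)|/(4|\tau|)\in(0,\infty]$. If $t_i\ge\rho_1$ and $t_i\notin(\varrho(z),7\varrho(z))$, then by \eqref{twosided} the $i$th term of the last sum is at least $|\alpha_iQ'(z)|/(4t_i)$. This gives the second estimate,
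\begin{equation}\label{far}
\sum_{\substack{i\le n,\ \rho_1\le t_i\le\rho_2\\ t_i\notin(\varrho(z),7\varrho(z))}}\frac{|\alpha_iQ'(z)|}{t_i}\le8Kn .
\end{equation}

\emph{Step 3: symmetrization.} We eliminate $Q'$ by interchanging the roles of two points, as is done for Lebesgue functions by \cite{es1978} and \cite{ev1981}. Let $\Delta_j=[(j-1)/n,j/n)$ and $e_j=n|E\cap\Delta_j|\le1$, and put $\Sigma=\sum_je_j=n|E|$. We consider only indices with $e_j>0$. By Lemma \ref{small} we can choose $z_j\in E\cap\Delta_j$ with $v(z_j)\ge e_j/7$.

Let $\Pi$ be the set of ordered pairs $(j,\nu)$ with $2\rho_1\le|z_j-z_\nu|\le\rho_2/2$. Call such a pair \emph{exceptional} if
$$
\varrho(z_j)/2<|z_j-z_\nu|<14\varrho(z_j).
$$
Suppose that $(j,\nu)\in\Pi$ is not exceptional, $i\le n$ and $|x_i-z_\nu|<\rho_1$. Then $|x_i-z_j|$ lies between $\frac12|z_j-z_\nu|$ and $\frac32|z_j-z_\nu|$, so the index $i$ occurs in \eqref{far} for $z=z_j$. Also $\sum_\nu(1+n|x_i-z_\nu|)^{-3}\le C$, because there is at most one point $z_\nu$ in each cell. Using \eqref{near} at the points $z_\nu$ and then \eqref{far} at $z_j$, we obtain for each $j$
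$$
\sum_{\substack{\nu:\ (j,\nu)\in\Pi\\ \text{not exceptional}}}\frac{|Q'(z_j)|}{|Q'(z_\nu)|}\,\frac{e_\nu}{|z_j-z_\nu|}\le CKn .
$$
Multiply this by $e_j$, sum over $j$, and keep the pairs for which neither $(j,\nu)$ nor $(\nu,j)$ is exceptional. These pairs form a symmetric set, so the ratios of the values of $|Q'|$ can be dropped by the inequality $y+1/y\ge2$.

For fixed $j$, the distances in the exceptional pairs $(j,\nu)$ are at least $1/n$ and differ by a factor of at most $28$. The sum of $e_\nu/|z_j-z_\nu|$ over these pairs is therefore at most $Cn$. Altogether,
\begin{equation}\label{energy}
\sum_{(j,\nu)\in\Pi}\frac{e_je_\nu}{|z_j-z_\nu|}\le CKn\Sigma .
\end{equation}

For a lower bound let $P(t)=\sum_{|z_j-z_\nu|\le t}e_je_\nu$, including the terms with $j=\nu$. If $t\le|J'|$, we can divide $J'$ into at most $2|J'|/t$ intervals of length at most $t$, and the Cauchy--Schwarz inequality gives $P(t)\ge\Sigma^2t/(2|J'|)$. Moreover $P(2\rho_1)\le6n\rho_1\Sigma$ and $\rho_2\le B^{-7}\le|J'|$. Hence the left-hand side of \eqref{energy} is at least
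$$
\int_{2\rho_1}^{\rho_2/2}\frac{P(t)-P(2\rho_1)}{t^2}\,dt\ge\frac{\Sigma^2}{2|J'|}\log\frac B4-3n\Sigma .
$$
As $\Sigma=n|E|$ and $K\ge1$, this proves \eqref{core}.

\emph{Step 4: conclusion.} Consider the intervals $[2^{-j-1},2^{-j}]$ with $j\ge1$ and $2^{-j-1}\ge1/B$, together with their reflections in the point $1/2$. They cover $[0,1]$ up to a set of measure at most $4/B$. On such an interval $\eff_X(z)\ge\eta$ implies, by \eqref{bernstein}, that $h_X(z)\le Kn$ with $K=2^{1+j/2}\eta^{-1/2}$. Step 1 and \eqref{core} now give
$$
|\{z\in[0,1]:\eff_X(z)\ge\eta\}|\le\frac{17}B+\frac{C}{\sqrt\eta\,\log B}\sum_{j\ge1}2^{-j/2}\le\frac{C}{\sqrt\eta\,\log B}.
$$
Since $\ell\le13\log B$ by \eqref{ellk}, the proof is complete.
\end{proof}

\begin{remark}
Theorems \ref{main1}(a) and \ref{main2}(a) also hold for the polynomial regression of degree $n$ with an intercept and sets $X\subset[0,a]$ of $m\ge n+1$ points. Their proofs use the function $h$ only through \eqref{bernstein}, which holds for all polynomials of degree at most $n$. Admitting a constant term can only increase $h_X$, and deleting the point $0$ from $X$ can only increase $\ell$.
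\end{remark}

\begin{example}
Let $a=1$. For the quadratic model we have $\cS_2=\{s,1\}$ with $s=\sqrt2-1$, and Theorem \ref{dms} covers all $z$ outside $[s/2,1/2]$. Inside this interval $p'(z)=p(2z)/(2z)$ for all $p\in\cP_2$, and the polynomial $x(4z-x)/(4z^2)$ shows that $h(z)=1/(2z)$. On the other hand, \eqref{dual} gives $h_{\cS_2}(z)=(\sqrt2-2z)/s$. Hence
$$
\min_z\eff_{\cS_2}(z)=4s^2\approx0.686,
$$
so that little is lost by using $\cS_2$ for every $z$.

This changes as the degree grows. By Lemma \ref{exact}, the set $\cS_n$ is optimal on $70.7\%$ of the design space for $n=2$, on $46.4\%$ for $n=3$ and on $33.5\%$ for $n=4$. For a fixed interval $J$ and $n\to\infty$, Theorem \ref{main1} gives
$$
\sup_{\#X=m}\ \inf_{z\in J}\ \eff_X(z)\ \sim\
\begin{cases}
\dfrac{\pi^2}{4\log^2n}&\text{if }m=n,\\[2.5ex]
\dfrac{\pi^2}{\log^2n}&\text{if }m=n+\lfloor\sqrt n\rfloor,\\[2.5ex]
\dfrac{\pi^2}{4(\log\log n)^2}&\text{if }m=n+\lfloor n/\log n\rfloor .
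\end{cases}
$$
In each case the points \eqref{points} are asymptotically optimal. By Theorems \ref{main1}(b) and \ref{main2}(a), an efficiency bounded away from zero on a fixed positive proportion of $[0,1]$ is possible if and only if $\liminf m/n>1$. In this case $\cS_m$ provides such an efficiency for all $z$.
\end{example}

\setlength{\bibsep}{1pt}
\end{document}
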